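# The Integrality Gap of Set Multicover: Cliques, the Fano Plane and Turán Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $b\ge 2$, let $\mathcal H$ be a hypergraph with vertex degrees between $b$ and $\Delta$ and edges of size at most $l$, and put $\delta:=\Delta-b+1$. SET $b$-MULTICOVER asks for the fewest edges covering every vertex $b$ times. El Ouali, Munstermann and Srivastav (Algorithmica 74(2):574–588, 2016) showed that for bounded $l$ the linear programming relaxation can be rounded with a ratio strictly below $\delta$. We ask for the best ratio of this kind and for the hypergraphs that force it. For $\Delta=b+1$, $b\ge3$ and $l\ge100$ we prove that the integrality gap is exactly

$$1+\max\Big\{\frac{4l}{14l+21(b-2)},\ \max_{k\ge3}\frac{(k-1)\,l}{(k+1)(l+k(b-1))}\Big\},$$

and that a deterministic polynomial-time algorithm achieves this ratio. Worst instances are built from complete graphs if $b\le 2l-6$ and from the Fano plane if $b\ge 2l-6$. The proof determines all inequalities $\nu^*-\nu\le\theta(m-\nu^*)+\beta n$, $\theta,\beta\ge0$, that hold for the matching numbers of all hypergraphs with $n$ vertices and $m$ edges. For each fixed $\delta\geq 2$ and large $l/b$ we express the gap by Turán numbers, up to replacing $l$ by $l-1$. It equals $\delta-(c_\delta+o(1))((b-1)/l)^{1/\delta}$, where $c_\delta$ is an explicit function of a Turán constant, which we do not evaluate for $\delta\ge3$.

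## 1 Introduction

A set $b$-multicover of a hypergraph $\mathcal H=(V,\mathcal E)$ is a set $C\subseteq\mathcal E$ that has at least $b$ edges at every vertex. We write Opt for the least size of such a set and $\mathrm{Opt}^*$ for the value of the linear programming relaxation. Throughout, $b\ge2$, all degrees lie between $b$ and $\Delta=b+\delta-1$ with $\delta\ge2$, and all edges have size at most $l\ge 2$. The supremum of $\mathrm{Opt}/\mathrm{Opt}^*$ over these hypergraphs is the *integrality gap* $g(\delta,b,l)$. No guarantee proved by comparison with $\mathrm{Opt}^*$ can be smaller.

### 1.1 Previous Work

Peleg, Schechtman and Wool [18] obtained the ratio $\delta$ by threshold rounding, and by randomized rounding a smaller ratio that tends to $\delta$ as $|V|$ grows. El Ouali, Munstermann and Srivastav [10] identified $l$ as a parameter that keeps the ratio away from $\delta$. Their hybrid of rounding and repairing achieves $\delta\big(1-\frac{11(\Delta-b)}{72l}\big)$ when $l$ is small compared with $|V|$. Gorgi et al. [14,15] brought in the demand, with ratios such as

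$$\max\Big\{\frac{15}{16}\delta,\ \Big(1-\frac{(b-1)e^{(3\delta+1)/8}}{72l}\Big)\delta\Big\}.$$

Bounds without $\delta$ include $\sum_{i\le l}1/i-1/6$, due to Fujito and Kurahashi [11], and $1+2\sqrt{l/b}$ for small $l/b$, due to Berman et al. [5]. None of these bounds comes with a matching integrality gap for given $\delta$, $b$ and $l$.

For $b=1$, Krivelevich [17] obtained a ratio of the form $\Delta(1-c\,l^{-1/(\Delta-1)})$, and Berger and Holzman [4] recently gave a sharp bound on the gap for $l=3$. Semidefinite programming is not limited by the gap. For instance, the case $\Delta=b+1$ is a vertex cover problem in graphs of degree at most $lb$, and for fixed $b$ and very large $l$ Halperin's algorithm [16] has a ratio below $g(2,b,l)$. Our subject is the linear relaxation.

For $\Delta=b+1$ a multicover is the complement of a matching. The ratio of the fractional matching number $\nu^*$ to the matching number $\nu$ was studied by Füredi [12], by Füredi, Kahn and Seymour [13], and in [2,3,7]. Here we need the difference $\nu^*-\nu$, which Choi, Kim and O [8] studied for graphs.

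### 1.2 Our Results

For $\delta=2$ we determine the gap. Put

$$\theta_F:=\frac{4l}{14l+21(b-2)},\qquad \theta_k:=\frac{(k-1)\,l}{(k+1)(l+k(b-1))},\qquad \vartheta(b,l):=\max\{\theta_F,\theta_3,\theta_4,\dots\}.$$

Theorem 5 shows that $g(2,b,l)=1+\vartheta(b,l)$ for all $b\ge3$ and $l\ge100$. The upper bound is achieved in polynomial time and also holds for $b=2$. For $b=3$ and $l=100$, for example, the ratio in [10] is about $1.997$, and the gap is $308/183\approx1.683$.

The term $\theta_k$ comes from the complete graph $K_{k+1}$. As $b$ grows, the worst complete graph shrinks to $K_4$, and at $b=2l-6$ the Fano plane takes over. No other configuration is needed. This is false for small $l$ (Section 5).

Behind this lies a statement about arbitrary hypergraphs (Theorem 4). An inequality $\nu^*-\nu\le\theta(m-\nu^*)+\beta n$ with $\theta,\beta\ge0$ always holds if it holds for the Fano plane and for the duals of complete graphs. Its first three extreme cases are

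$$21\nu\ge21\nu^*-4n,\qquad 14\nu\ge15\nu^*-m-2n,\qquad 10\nu\ge12\nu^*-2m-n.$$

The first would also follow from the conjecture in [13], which we do not use. The others are tight for duals of complete graphs, for which the conjectured bound is not.

For arbitrary $\delta$, Theorem 3 expresses the gap by the Turán numbers of $\delta$-uniform hypergraphs, up to replacing $l$ by $l-1$, provided that the resulting value exceeds $\max\{\delta-1,3/2\}$. For fixed $\delta$ this covers all large $l/b$. The distance of the gap from $\delta$ then has order $(b/l)^{1/\delta}$, whereas the savings in [10,14,15] are at most of order $b/l$. Its leading constant and a Turán constant determine each other (Corollary 1). Thus an exact formula for some $\delta\ge3$ would solve a Turán problem for $\delta$-uniform hypergraphs. For $\delta\ge3$ we do not claim a polynomial-time algorithm that attains the gap.

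Some of our methods have predecessors. Rounding with two thresholds and an independent set in between follows [16], and random thresholds for hypergraph covers appear in [1]. That all but one of the required edges at a vertex have large LP values is Lemma 2 of [10], and these edges are used to pay for repairs in [14,15]. Selecting an edge with a light neighborhood is the fractional local ratio method of [3,7], and our count of the edges in a basic solution is from [13]. The new points are a threshold distribution under which this payment loses nothing, and affine edge weights whose neighborhood condition can be checked vertex by vertex.

Section 2 collects definitions and tools. Section 3 treats all $\delta$ by threshold rounding. Section 4 proves the matching inequalities, and Section 5 combines both to obtain the exact gap. Section 6 lists open problems.

## 2 Definitions and Tools

The edges of a hypergraph are distinct and non-empty. We write $n$ and $m$ for the numbers of vertices and edges, with a subscript when several hypergraphs are present, and $d(v)$ for the degree of $v$. The set of edges meeting an edge $e$, including $e$, is $N[e]$. We put $z_+:=\max\{z,0\}$ and

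$$\tau:=\frac{b-1}{l},\qquad \rho_0:=\max\Big\{\delta-1,\frac32\Big\}\ \ge\ \frac{\delta+1}{2}.$$

The relaxation is

$$(b\text{-LP})\qquad \min\sum_{E\in\mathcal E}x_E\quad\text{subject to}\quad \sum_{E\ni v}x_E\ge b\ \ (v\in V),\qquad x\in[0,1]^{\mathcal E}.$$

A matching is a set of disjoint edges. A fractional matching is a vector $y\ge0$ with $Y_v:=\sum_{e\ni v}y_e\le1$ for all $v$. Their largest sizes are $\nu$ and $\nu^*$. A set of vertices is independent if it contains no edge, and its complement is then a vertex cover. The largest size of an independent set is $\alpha$. The dual of a hypergraph arises by exchanging the roles of vertices and edges.

Let $D_k$ be the dual of $K_{k+1}$. In $D_k$ and in the Fano plane any two edges meet. Their parameters are as follows.

| | $n$ | $m$ | edge size | degree | $\nu$ | $\nu^*$ |
|---|---|---|---|---|---|---|
| Fano plane | $7$ | $7$ | $3$ | $3$ | $1$ | $7/3$ |
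| $D_k$ | $k(k+1)/2$ | $k+1$ | $k$ | $2$ | $1$ | $(k+1)/2$ |

The Turán number $T(n,a+1,\delta)$ is the least number of edges of a $\delta$-uniform hypergraph on $n$ vertices with $\alpha\le a$. We use two known bounds.

**Theorem 1** (see [6,19]) *Every graph has an independent set of size at least $\sum_v1/(d(v)+1)$. The minimum degree greedy algorithm finds one.*

**Theorem 2** (see [9]) *For $n>a\ge\delta-1$,*

$$T(n,a+1,\delta)\ \ge\ \frac{n-a}{n-\delta+1}\binom n\delta\Big/\binom{a}{\delta-1}\ \ge\ \frac{n-a}{\delta}\Big(\frac na\Big)^{\delta-1}.$$

For a fractional matching $y$ and real edge weights $w$ define

$$S_v(w):=\sum_{e\ni v}\Big(\frac{y_e(1-w_e)}{|e|}-(Y_v-y_e)w_e\Big).$$

**Lemma 1** *Suppose that there is at least one edge, that all $y_e$ and $w_e$ are positive, and that $\sum_vS_v(w)\ge0$. Then $w(N[e])\le1$ for some edge $e$.*

*Proof* Two edges that meet share at least one vertex, so

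$$\sum_ey_e\big(1-w(N[e])\big)\ \ge\ \sum_ey_e(1-w_e)-\sum_v\sum_{\substack{e,f\ni v\\ e\ne f}}y_ew_f\ =\ \sum_vS_v(w)\ \ge\ 0.\qquad\square$$

## 3 The Threshold Algorithm

---

**Algorithm 1: THRESHOLD ROUNDING**

**Input:** A hypergraph $\mathcal H$, the demand $b$ and a number $\rho\in[\rho_0,\delta)$
**Output:** A set $b$-multicover $C$

1. Compute an optimal solution $x$ of $b$-LP.
2. Choose $u$ uniformly from $[1/\delta,1/\rho)$.
3. Call an edge $E$ *upper* if $x_E>u$, and *middle* if $1-(\delta-1)u\le x_E\le u$. Call a vertex *critical* if it lies in fewer than $b$ upper edges.
4. Form a hypergraph $F$ whose vertices are the middle edges. For each critical vertex $v$, the set of middle edges containing $v$ is an edge of $F$.
5. Return the upper edges together with a vertex cover of $F$.

---

The next lemma shows that $F$ is $\delta$-uniform and that the output is feasible.

**Lemma 2** *A critical vertex lies in exactly $b-1$ upper edges and exactly $\delta$ middle edges.*

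*Proof* Let $v$ lie in $b-i$ upper edges, where $i\ge1$. There are at most $\delta-1+i$ other edges at $v$. Their values are at most $u$ and sum to at least $i$. As $u<2/(\delta+1)$, we get $i(\delta+1)<2(\delta-1+i)$, so $i=1$. Since $(\delta-1)u<1$, there are exactly $\delta$ other edges, and each has value at least $1-(\delta-1)u$. $\square$

**Lemma 3** *Suppose that step 5 always finds a vertex cover of size at most*

$$\frac\rho\delta\,n_F+(\rho-1)\tau\,m_F.\tag{1}$$

*Then $\mathbb E|C|\le\rho\,\mathrm{Opt}^*$.*

*Proof* Charge $1$ to each upper edge, $\rho/\delta$ to each middle edge and $(\rho-1)\tau$ to each critical vertex. By (1), the total charge is at least $|C|$. Let $L:=1/\rho-1/\delta$.

**Claim 1** The expected charge of an edge $E$ is at most $\min\{1,\rho x_E\}$.

*Proof of Claim 1* If $x_E\ge1/\rho$, the charge is $1$. If $1/\delta\le x_E<1/\rho$, then $E$ is upper with probability $(x_E-1/\delta)/L$ and middle otherwise. As $1-\rho/\delta=\rho L$, its expected charge is $\rho/\delta+\rho(x_E-1/\delta)=\rho x_E$. If $x_E<1/\delta$, then $E$ is never upper, and it is middle with probability

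$$\frac1L\Big(\frac1\rho-\frac{1-x_E}{\delta-1}\Big)_+.$$

This convex function of $x_E$ is $0$ at $0$, because $\rho\ge\delta-1$, and it is $1$ at $1/\delta$. Hence it is at most $\delta x_E$.

**Claim 2** For every vertex $v$,

$$\sum_{E\ni v}(\rho x_E-1)_+\ \ge\ (\rho-1)(b-1)\Pr(v\text{ is critical}).$$

*Proof of Claim 2* Let $z$ be the $b$-th largest value of $x$ at $v$. The values from the $b$-th on number at most $\delta$ and sum to at least $1$, so $z\ge1/\delta$. The vertex is critical exactly when $u\ge z$, which has probability $(1-(z-1/\delta)/L)_+$. The $b-1$ largest values sum to at least $b-\delta z$. So the left side is at least

$$\rho(b-\delta z)-(b-1)=(\rho-1)(b-1)-\rho\delta\Big(z-\frac1\delta\Big).$$

It is also non-negative. The claim follows since $\rho\delta L=\delta-\rho\le\rho-1\le(\rho-1)(b-1)$.

By Claim 1, the expected charge of all edges is at most $\rho\,\mathrm{Opt}^*-\sum_E(\rho x_E-1)_+$. By Claim 2, the expected charge of all vertices is at most $\frac1l\sum_E|E|(\rho x_E-1)_+\le\sum_E(\rho x_E-1)_+$. Adding the two bounds proves the lemma. $\square$

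As $u$ varies, step 3 has only $\mathcal O(m)$ different outcomes. Trying all of them makes the algorithm deterministic.

Define

$$R_\delta(\tau):=\sup_F\ \frac{n_F-\alpha_F+\tau\,m_F}{n_F/\delta+\tau\,m_F},\tag{2}$$

where $F$ ranges over all $\delta$-uniform hypergraphs with at least one vertex. A quotient above $1$ only grows when $\alpha_F$, $m_F$ or $\tau$ decreases. So if $R_\delta(\tau)>1$, then

$$R_\delta(\tau)=\sup_{n\ge a\ge\delta-1}\ \frac{n-a+\tau\,T(n,a+1,\delta)}{n/\delta+\tau\,T(n,a+1,\delta)},$$

which depends on the Turán numbers alone.

**Theorem 3** *For all $\delta,b,l\ge2$ we have $g(\delta,b,l)\le\max\{\rho_0,R_\delta(\frac{b-1}{l})\}$. If $R_\delta(\frac{b-1}{l-1})>\rho_0$, then*

$$R_\delta\Big(\frac{b-1}{l-1}\Big)\ \le\ g(\delta,b,l)\ \le\ R_\delta\Big(\frac{b-1}{l}\Big).$$

*Proof* Let $\rho:=\max\{\rho_0,R_\delta(\tau)\}$. Clearly $\rho\le\delta$, and if $\rho=\delta$ the upper bound follows by taking all edges with $x_E\ge1/\delta$. Otherwise (2) says that a minimum vertex cover of any $F$ satisfies (1), and Lemma 3 applies. This proves both upper bounds.

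For the lower bound put $\tau':=(b-1)/(l-1)$ and fix $\rho$ with $\rho_0<\rho<R_\delta(\tau')$. Let $\mu:=1-\rho/\delta$, so that $\mu<1/2<\rho-1$. The quotient in (2), taken at $\tau'$, exceeds $\rho$ exactly when

$$\Omega(F):=\mu\,n_F-\alpha_F-(\rho-1)\tau'm_F>0.$$

Choose such an $F$ with the fewest vertices. Deleting vertices, together with their edges, must then decrease $\Omega$. This has three consequences.

- Deleting a vertex of degree $d$ changes $\Omega$ by at least $(\rho-1)\tau'd-\mu$. Hence all degrees are less than $1/\tau'\le l-1$.
- No vertex is isolated, since deleting it would raise $\Omega$ by $1-\mu$.
- No two vertices lie in exactly the same edges. Deleting both would lower $\alpha_F$ by at least $1$, and so raise $\Omega$ by at least $1-2\mu$.

Thus the dual of $F$ has distinct non-empty edges of size less than $l$, and all its degrees are $\delta$. Take $p:=b(l-1)$ disjoint copies of it. Partition their $p\,m_F$ vertices into blocks $B_1,\dots,B_{b\,m_F}$ of size $l-1$. Add new vertices $z_{i,h}$ for $1\le i\le m_F$ and $1\le h\le b-1$, and all edges $B_j\cup\{z_{\lceil j/b\rceil,h}\}$.

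The old vertices now have degree $\Delta$ and the new ones have degree $b$. So every multicover contains all $p\,\tau'm_F$ new edges, and it must also contain a vertex cover of $F$ in each copy. Giving the value $1$ to the new edges and $1/\delta$ to the old ones is feasible for $b$-LP. Hence

$$\frac{\mathrm{Opt}}{\mathrm{Opt}^*}\ \ge\ \frac{n_F-\alpha_F+\tau'm_F}{n_F/\delta+\tau'm_F}\ >\ \rho.\qquad\square$$

To describe the behavior for small $\tau$, let

$$\sigma_\delta:=\lim_{\mu_0\downarrow0}\ \inf\Big\{\frac{m_F}{n_F}\Big(\frac{\alpha_F}{n_F}\Big)^{\delta-1}:\ F\text{ is }\delta\text{-uniform},\ \alpha_F\le\mu_0n_F\Big\}.$$

The infima increase as $\mu_0$ decreases. Theorem 2 and the complete $\delta$-uniform hypergraphs give

$$\frac1\delta\le\sigma_\delta\le\frac{(\delta-1)^{\delta-1}}{\delta!}.$$

**Corollary 1** *For fixed $\delta\ge2$ and $l/b\to\infty$,*

$$g(\delta,b,l)=\delta-(c_\delta+o(1))\Big(\frac{b-1}{l}\Big)^{1/\delta},\qquad c_\delta=\frac{\delta^2}{\delta-1}\big((\delta-1)^2\sigma_\delta\big)^{1/\delta}.$$

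*In particular, $c_2=2\sqrt2$ and $4.95<c_3<6.25$.*

*Proof* Write $\mu=\alpha_F/n_F$ and $d=m_F/n_F$. Then $\delta$ minus the quotient in (2) equals

$$\frac{\delta\,(\mu+(\delta-1)\tau d)}{1+\delta\tau d}.\tag{3}$$

The function $\mu\mapsto\mu+(\delta-1)\tau\sigma_\delta\mu^{1-\delta}$ has its minimum $\delta\mu_*/(\delta-1)$ at $\mu_*:=((\delta-1)^2\sigma_\delta\tau)^{1/\delta}$. Let $\tau\to0$.

If (3) tends to $0$, then so do $\tau d$ and $\mu$. Hence $d\ge(\sigma_\delta-o(1))\mu^{1-\delta}$, and (3) is at least $(c_\delta-o(1))\tau^{1/\delta}$.

Conversely, choose $F$ with $\mu\le\mu_*$ and $d\mu^{\delta-1}\le\sigma_\delta+\tau$. A random set of $n':=\lfloor\alpha_F/\mu_*\rfloor\le n_F$ vertices spans at most $(n'/n_F)^\delta m_F$ edges in expectation. So some induced subhypergraph has parameters $\mu'\le\mu_*/(1-\mu_*)$ and $d'\le(\sigma_\delta+\tau)\mu_*^{1-\delta}$. For it, (3) is at most $(c_\delta+o(1))\tau^{1/\delta}$.

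Thus $R_\delta(\tau)=\delta-(c_\delta+o(1))\tau^{1/\delta}$, and Theorem 3 completes the proof. $\square$

## 4 The Greedy Algorithm

For $\delta=2$, Algorithm 1 needs $\rho\ge3/2$. Smaller ratios require a different rounding, which we formulate for matchings.

Fix $\epsilon\in[0,1/100]$. Later $\epsilon$ will be $0$ or $1/l$. Let $G$ be a hypergraph with edges of size at most $1/\epsilon$, which is no restriction if $\epsilon=0$, and let $y$ be a fractional matching of $G$. Put

$$\Phi:=\sum_e\big((1+\theta)y_e-\theta\big)-\beta n+\theta\epsilon\sum_v(d(v)-2).\tag{4}$$

We call $(\theta,\beta)$ *$\epsilon$-valid* if, for all such $G$ and $y$, a matching of size at least $\Phi$ can be found in polynomial time. Since $\Phi$ is affine in $(\theta,\beta)$, the $\epsilon$-valid pairs form a convex set: take the larger of two matchings.

Consider the points

$$P_1:=\Big(0,\frac4{21}\Big),\qquad P_2:=\Big(\frac1{14-42\epsilon},\frac{2-7\epsilon}{14-42\epsilon}\Big),\qquad P_j:=\Big(\frac{j-2}{j+2},\frac{2}{(j+1)(j+2)}\Big)\quad(j\ge3).$$

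Substitution shows that the segment $P_1P_2$ lies on the line

$$14\theta+21(\beta-\theta\epsilon)=4,\tag{5}$$

and that for $k\ge3$ the segment $P_{k-1}P_k$ lies on the line

$$\theta+k\beta=\frac{k-1}{k+1}.\tag{6}$$

All these points are handled by one algorithm with different weights.

---

**Algorithm 2: GREEDY MATCHING**

**Input:** A hypergraph $G$, a fractional matching $y$ and a rule for edge weights $w$
**Output:** A matching $M$

1. Set $M:=\emptyset$.
2. While $G$ has an edge, compute the current weights and proceed as follows.
   - (a) If some edge has $w_e\le0$, delete it.
   - (b) Otherwise choose $e$ with $w(N[e])\le1$, add $e$ to $M$ and delete $N[e]$.
3. Return $M$.

---

**Lemma 4** *The point $P_j$ is $\epsilon$-valid if $j\le6$ or $\epsilon=0$.*

*Proof* In each case we give weights $w$ and a potential $\Psi$ with the following properties.

(i) Initially $\Psi\ge\Phi$, and $\Psi=0$ when no edge is left.

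(ii) Deleting a set $A$ of edges lowers $\Psi$ by at most $w(A)$.

(iii) If all weights are positive, then all $y_e$ are positive and $\sum_vS_v(w)\ge0$.

By (iii) and Lemma 1, step (b) is always possible. By (ii), $|M|+\Psi$ never decreases, so (i) gives $|M|\ge\Phi$. In all three cases, (i) follows from $n\ge\sum_e|e|y_e$, and (ii) is immediate from the definitions. It remains to check (iii).

*Case 1: the point $P_1$.* Let $w_e:=(1-4|e|/21)y_e$ and $\Psi:=\sum_ew_e$. At the start and after each step (b), replace $y$ by an extreme point of the current fractional matching polytope that maximizes $\Psi$. This does not decrease $\Psi$. Step (a) then deletes only edges with $y_e=0$, so $y$ remains extreme.

If all weights are positive, then all edges have size at most $5$ and $y>0$. An extreme point has at most as many positive coordinates as there are vertices with $Y_v=1$. Hence

$$\sum_e(|e|y_e-1)\ge0.\tag{7}$$

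From $Y_v\le1$ we get $\sum_vS_v(w)\ge\sum_es_e$, where $s_e:=y_e(1-w_e)-|e|(1-y_e)w_e$. For $|e|=1,\dots,5$ and $y=y_e$, the quantity $21s_e-2(|e|y_e-1)$ equals

$$2y+2,\qquad 13y^2-9y+2,\qquad 2(3y-1)^2,\qquad 15y^2-7y+2,\qquad 4y^2+6y+2.$$

All five are non-negative for $y\ge0$, so (7) gives (iii).

*An estimate for the other cases.* Consider weights of the form

$$w_e=(1+\theta-\gamma|e|)y_e-\theta+\lambda|e|.\tag{8}$$

Fix a vertex $v$ of degree $t\ge1$, and write $Y:=Y_v$ and $Q:=\sum_{e\ni v}y_e^2\ge Y^2/t$. We have

$$\frac{1-w_e}{|e|}=\frac{(1+\theta)(1-y_e)}{|e|}+\gamma y_e-\lambda$$

and $1-y_e\ge Y-y_e$. Therefore

$$S_v(w)\ \ge\ \sum_{e\ni v}(Y-y_e)\big(\theta-(1+\theta)y_e+h_e(|e|)\big)+\gamma Q-\lambda Y,\tag{9}$$

where $h_e(k):=(1+\theta)y_e/k+k(\gamma y_e-\lambda)$. This does not depend on the signs of the weights. We will evaluate (9) using $\sum_{e\ni v}(Y-y_e)=(t-1)Y$ and $\sum_{e\ni v}(Y-y_e)y_e=Y^2-Q$.

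*Case 2: the point $P_2$.* Here $1+\theta=(15-42\epsilon)\theta$. Use (8) with $\lambda:=\theta\epsilon$ and $\gamma:=\beta+2\lambda=(2-5\epsilon)\theta$, and let $\Psi:=\sum_ew_e$.

If $\gamma y_e<\lambda$, then $\epsilon>0$, and $|e|\le1/\epsilon$ gives $w_e\le(1+\theta-\gamma/\epsilon)y_e\le0$. So an edge of positive weight has $\gamma y_e\ge\lambda$. It therefore satisfies $0<w_e\le(1+\theta)y_e-\theta\le1$, and in particular $y_e>1/15$. For such an edge,

$$h_e(2)-h_e(3)=\theta\big((\tfrac12-2\epsilon)y_e+\epsilon\big)\ge0,\qquad h_e(4)-h_e(3)=\theta\big((\tfrac34-\tfrac32\epsilon)y_e-\epsilon\big)\ge0.$$

As $h_e$ is convex, its minimum over the positive integers is $h_e(3)$. Moreover,

$$\theta-(1+\theta)y_e+h_e(3)=\theta\big(1-3\epsilon-(4-13\epsilon)y_e\big).$$

For $t\ge2$, (9) and $Y\ge Y^2$ now give

$$\begin{aligned}
\frac{S_v(w)}{\theta}&\ge\big((1-3\epsilon)(t-1)-\epsilon\big)Y-(4-13\epsilon)Y^2+6(1-3\epsilon)Q\\
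&\ge(1-3\epsilon)\Big(t-5+\frac6t\Big)Y^2\ =\ (1-3\epsilon)\frac{(t-2)(t-3)}{t}\,Y^2\ \ge\ 0.
\end{aligned}$$

For $t=1$ we have $S_v(w)=y_e(1-w_e)/|e|\ge0$. This proves (iii).

*Case 3: the points $P_j$, $j\ge3$.* Let $w^0$ be given by (8) with $\gamma=\beta$ and $\lambda=0$. With degrees taken in the current hypergraph, put

$$w_e:=w^0_e+\theta\epsilon\,|\{v\in e:d(v)\ge3\}|,\qquad \Psi:=\sum_ew_e^0+\theta\epsilon\sum_v(d(v)-2)_+.$$

With $K:=j(j+1)$ we have $1+\theta=\beta K$. Every positive integer $k$ satisfies $K/k+k\ge2j+1$, because $(k-j)(k-j-1)\ge0$. Hence $h_e(|e|)\ge(2j+1)\beta y_e$. Since $1+\theta-(2j+1)\beta=2\theta+\beta$, (9) yields

$$S_v(w^0)\ \ge\ \theta(t-1)Y-\Big(2\theta+\beta-\frac{2\theta+2\beta}{t}\Big)Y^2.$$

For $t=1$ the right side is $\beta Y^2\ge0$. For $t\ge2$ the bracket is positive, so we may replace $Y^2$ by $Y$ and get

$$S_v(w^0)\ \ge\ \frac{(t-2)(\theta(t-1)-\beta)}{t}\,Y.$$

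As $2\theta>\beta$, we conclude that $S_v(w^0)\ge0$ for all $v$, and that

$$S_v(w^0)\ge\frac{2\theta-\beta}{3}\,Y_v\qquad\text{if }d(v)\ge3.\tag{10}$$

An edge of size $k$ with positive weight satisfies $\beta(K-k)y_e>\theta(1-k\epsilon)\ge0$. Thus $y_e>0$ and $k<K$. For $\epsilon=0$ we have $w=w^0$, and (iii) is proved.

Now let $\epsilon>0$ and $j\le6$, so that $K\le42$. The last inequality gives

$$\frac{\theta\epsilon k}{y_e}<\frac{\beta\epsilon\,k(K-k)}{1-k\epsilon}\le\frac{\beta K^2}{4(100-K)}.$$

For $j=3,4,5,6$ the right side is less than $0.05$, $0.09$, $0.16$, $0.28$, while $(2\theta-\beta)/3$ equals $1/10$, $1/5$, $17/63$, $9/28$. Therefore

$$\theta\epsilon|e|\le\frac{2\theta-\beta}{3}\,y_e\qquad\text{for every edge }e.\tag{11}$$

Raising the weight of $e$ by $a$ lowers $\sum_vS_v$ by $a\big(y_e+\sum_{v\in e}(Y_v-y_e)\big)\le a|e|$. By (10) and (11),

$$\sum_vS_v(w)\ \ge\ \sum_{v:\,d(v)\ge3}\Big(S_v(w^0)-\theta\epsilon\sum_{e\ni v}|e|\Big)\ \ge\ 0.\qquad\square$$

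**Theorem 4** *Let $\theta,\beta\ge0$. The inequality*

$$\nu^*-\nu\le\theta(m-\nu^*)+\beta n\tag{12}$$

*holds for all hypergraphs if and only if it holds for the Fano plane and for all $D_k$ with $k\ge3$, that is, if and only if*

$$14\theta+21\beta\ge4\qquad\text{and}\qquad\theta+k\beta\ge\frac{k-1}{k+1}\quad\text{for all }k\ge3.$$

*Proof* The table in Section 2 shows that the conditions are necessary. For the converse take $\epsilon=0$ and an optimal $y$. Then (12) says $\nu\ge\Phi$. By Lemma 4 and convexity, (12) holds on the whole path $P_1P_2P_3\cdots$, and hence also at its limit $(1,0)$. Since $m\ge\nu^*$, it remains true when $\theta$ or $\beta$ is increased.

Let $(\theta,\beta)$ satisfy the conditions. If $\beta=0$, then $\theta\ge1$ and we are done. If $\beta>0$, the ray from the origin through $(\theta,\beta)$ meets the path. The point of intersection lies on one of the lines (5) and (6), so by the conditions it is coordinatewise at most $(\theta,\beta)$. $\square$

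## 5 The Exact Gap for $\Delta=b+1$

We begin with the extremal instances. They consist of copies of one of our two configurations, padded with large edges that do not help a matching.

**Lemma 5** *Let $b\ge3$, and let $G_0$ be the Fano plane or some $D_k$ with $k\ge3$. Suppose that $G_0$ has $n_0\le l$ vertices. Then there is a $(b+1)$-regular hypergraph with edges of size at most $l$ for which $\mathrm{Opt}/\mathrm{Opt}^*$ is at least $1+\theta_F$ or $1+\theta_k$, respectively.*

*Proof* Let $G_0$ have $m_0$ edges, degree $t$ and fractional matching number $\nu_0^*$, and put $s:=b+1-t$. Take $p:=bl$ disjoint copies of $G_0$ and let $q:=bn_0$. Then $s\le q\le p$, and there are $ql$ vertices.

The edges of $G_0$ have size less than $l$. So we can partition all vertices into sets $B_1,\dots,B_q$ of size $l$ such that $B_i$ contains an edge of the $i$-th copy. Choose $a_i\in B_i$ outside that edge. With indices modulo $q$, add the edges

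$$(B_i\setminus\{a_i\})\cup\{a_{i+h}\},\qquad 1\le i\le q,\quad 0\le h<s.$$

They are distinct, and for each $h$ they partition the vertex set. The result is $(b+1)$-regular and has $m=p(m_0+sn_0/l)$ edges.

Every edge contains an edge of some copy, and any two edges of a copy meet. So $\nu\le p$, while $\nu^*\ge p\nu_0^*$. Multicovers are the complements of matchings, and the same holds fractionally. Hence

$$\frac{\mathrm{Opt}}{\mathrm{Opt}^*}=\frac{m-\nu}{m-\nu^*}\ \ge\ 1+\frac{\nu_0^*-1}{m_0-\nu_0^*+sn_0/l}.$$

By the table in Section 2, the last fraction is $\theta_F$ or $\theta_k$. $\square$

**Theorem 5** *Let $b\ge2$ and $l\ge100$. For hypergraphs with degrees in $\{b,b+1\}$ and edges of size at most $l$, a deterministic polynomial-time algorithm returns a set $b$-multicover of size*

$$|C|\le(1+\vartheta(b,l))\,\mathrm{Opt}^*.$$

*If $b\ge3$, then $g(2,b,l)=1+\vartheta(b,l)$, and the supremum is attained.*

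*Proof* Write $\vartheta=\vartheta(b,l)$. Note that $\theta_k=\frac{k-1}{(k+1)(1+k\tau)}$ and $\vartheta<1$.

*Upper bound for $\tau\le1/14$.* Here $\vartheta\ge\theta_6\ge1/2$. Therefore $\frac{d-1}{d+1}\le\vartheta(1+d\tau)$ for all integers $d\ge0$: for $d\ge3$ this is $\theta_d\le\vartheta$, and for $d\le2$ the left side is at most $1/3$. Equivalently,

$$\frac1{d+1}\ge\frac{1-\vartheta-\vartheta\tau d}{2}.$$

By Theorem 1 we find in every graph $F$ an independent set of size at least $\frac{1-\vartheta}2n_F-\vartheta\tau m_F$. Its complement satisfies (1) with $\rho=1+\vartheta\in[3/2,2)$. Lemma 3, with all thresholds tried, gives the claim.

*Upper bound for $\tau>1/14$.* Let $\epsilon:=1/l$. The function $\beta-\tau\theta$ is positive at $P_1$ and negative at $P_6=(1/2,1/28)$. So the path $P_1\cdots P_6$ contains a point $(\theta,\tau\theta)$, which is $\epsilon$-valid by Lemma 4 and convexity. If this point lies on (5), then $\theta=\theta_F$. If it lies on (6), then $\theta=\theta_k$. In both cases $\theta\le\vartheta$.

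Let $G$ consist of the vertices of degree $b+1$ and the edges that contain only such vertices. The multicovers of $\mathcal H$ are the complements in $\mathcal E$ of the matchings of $G$. An optimal solution $x$ of $b$-LP equals $1$ on the edges outside $G$, and $y:=1-x$ is a fractional matching of $G$. Each vertex $v$ of $G$ lies in $b+1-d_G(v)$ edges outside $G$, and these have size at most $l$. Hence

$$\mathrm{Opt}^*\ \ge\ \sum_{e\in G}(1-y_e)+\frac1l\sum_{v\in G}\big(b+1-d_G(v)\big)\ =\ \sum_{e\in G}(1-y_e)+\tau n_G-\epsilon\sum_{v\in G}\big(d_G(v)-2\big).$$

By (4) with $\beta=\tau\theta$, we find a matching $M$ with $|M|\ge\Phi\ge\sum_ey_e-\theta\,\mathrm{Opt}^*$. Since $\mathrm{Opt}^*=|\mathcal E|-\sum_ey_e$, the multicover $\mathcal E\setminus M$ has size at most $(1+\theta)\mathrm{Opt}^*$.

*Lower bound.* Let $b\ge3$. If $\vartheta=\theta_F$, Lemma 5 applies directly. Otherwise $\vartheta=\theta_k$ for some $k$, and we must check that $k(k+1)/2\le l$. This is clear for $k\le6$. For $k\ge4$, expanding shows that

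$$\theta_k\ge\theta_{k-1}\iff k(k-3)\le2/\tau.\tag{13}$$

As $2/\tau\le l$, for $k\ge7$ we obtain $k(k+1)/2\le k(k-3)\le l$. $\square$

The maximum defining $\vartheta$ is easy to locate. We have $\theta_F\ge\theta_3$ exactly when $b\ge2l-6$. So by (13), for $l\ge100$, the Fano plane is extremal for $b\ge2l-6$. For smaller $b\ge3$, the largest $k$ with $k(k-3)\le2l/(b-1)$ is extremal.

For $b=2$ and $l\ge100$, Theorem 3 with $F=K_{k+1}$ supplies the lower bound in

$$1+\vartheta(2,l-1)\le g(2,2,l)\le1+\vartheta(2,l).$$

Some restriction on $l$ is necessary in Theorem 5. For $b=3$ and $l=4$ the projective plane of order $3$ has $\mathrm{Opt}/\mathrm{Opt}^*=16/13$, which exceeds $1+\vartheta(3,4)=93/77$.

## 6 Future Work

The bound $l\ge100$ comes from rough estimates, and it would be interesting to list the designs that are exceptional for small $l$. The exact value of $g(2,2,l)$ also remains to be found. For $\delta\ge3$, Corollary 1 ties the case of large $l/b$ to Turán's problem, but there is no such obstacle when $b/l$ is large. In particular, does $\mathrm{Opt}\le\mathrm{Opt}^*+4n/21$ hold for every instance of SET $b$-MULTICOVER? Theorem 4 proves this for $\Delta=b+1$. A positive answer would make the Fano plane asymptotically extremal for every $\delta$ as $b/l\to\infty$, for $l\ge7$.
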